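# A Classification of k-way Multi-Agent Partitioning Problems with Symmetric Submodular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of dividing a ground set of size $n$ into non-empty sets $S_1,\dots,S_k$ so as to minimize $\sum_i f_i(S_i)$, where the $f_i$ are symmetric submodular and may differ. It belongs to Santiago's class of $k$-way multi-agent problems. For equal functions it has a 2-approximation, and without the non-emptiness constraints it is trivial.

We determine which differences between the agents can be tolerated. The agents come in a fixed number of types. Each pays the sum of some of a fixed number of symmetric submodular functions, given by value oracles, and a *pattern* lists the types exempt from each function. For every pattern we prove the following, assuming $\mathrm P\ne\mathrm{NP}$ in the first two statements.

- For fixed $k$, there is a constant-factor approximation if the pattern is a hypertree. Otherwise no finite factor is achievable in polynomial time.
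- For $k$ in the input, there is an $O(k)$-approximation if the pattern is laminar. Otherwise no finite factor is achievable in polynomial time.
- With polynomially many queries and unlimited time, the best factor is at most 2 for stars, between $\Omega(k)$ and $O(k^2)$ for all other hypertrees, and $\tilde\Theta(\sqrt n)$, even for fixed $k$, for all remaining patterns.

With two different graph cut functions, the problem is polynomial for fixed $k$. For general $k$ it has an $O(\log n)$-approximation and contains Minimum Bisection. With three, it is NP-hard to approximate within any factor already for $k=3$.

## 1 Introduction

A function $f:2^V\to\mathbb R_+$ is *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$, and *symmetric* if $f(X)=f(V\setminus X)$ for all $X$. Cut functions of graphs and hypergraphs have both properties, as do connectivity functions of matroids. We write $n=|V|$ and access functions through value oracles.

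Santiago [26] introduced the class

$$
k\text{-way MA-Min}(\mathcal F):\qquad \min\ \sum_{i=1}^k f_i(S_i):\quad S_1\uplus\dots\uplus S_k\in\mathcal F,\quad S_i\ne\emptyset\ \text{ for all } i\in[k],
$$

and began the study of its tractability. For monotone functions and upwards closed $\mathcal F$, he showed that non-emptiness adds at most 1 to the approximation factor, however different the agents are. For symmetric functions he treated the case of equal functions and $\mathcal F=\{V\}$. This problem, Sym-Sub-$k$-MP, contains Graph-$k$-Cut, and he proved that its approximation factor of 2 is optimal in the value oracle model.

We consider the case that lies between these two results: $\mathcal F=\{V\}$, with symmetric functions that differ. It arises when a network has several layers of links, and the owner of a part pays for its boundary only in the layers that it uses. If empty parts were allowed, giving $V$ to one agent would be optimal. All of the difficulty is therefore caused by non-emptiness. It turns out to depend on how the agents' functions overlap, which we describe as follows.

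A *pattern* $\mathcal Z$ consists of a set $[t]$ of *types* and subsets $Z_1,\dots,Z_m\subseteq[t]$. The pattern is fixed, and hidden constants and degrees of polynomials may depend on it.

**Sym-MA($\mathcal Z$).** We are given value oracles for symmetric submodular functions $g_1,\dots,g_m:2^V\to\mathbb R_+$, and integers $k_1,\dots,k_t\ge1$ with sum $k$, where $2\le k\le n$. There are $k_a$ agents of type $a$, and each has the cost function
$$F_a=\sum_{\ell:\ a\notin Z_\ell} g_\ell .$$
The task is to partition $V$ into non-empty sets, one per agent, at minimum total cost.

Thus $Z_\ell$ is the set of types *exempt* from $g_\ell$. The case of $t$ unrelated functions is the pattern $Z_\ell=[t]\setminus\{\ell\}$. Taking $t=1$ gives Sym-Sub-$k$-MP, and taking $t=k$ gives every agent an arbitrary function. Fixed positive coefficients in the sums $F_a$ would change our ratios only by constants.

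Three classes of patterns govern the answer. A pattern is

- a *star* if some type lies in every non-empty $Z_\ell$;
- *laminar* if any two of the $Z_\ell$ are disjoint or nested;
- a *hypertree* if there is a tree on $[t]$ in which every non-empty $Z_\ell$ induces a connected subgraph.

Stars and laminar patterns are hypertrees, as witnessed by a star and a path respectively.

### 1.1 Related work

*For fixed values of $k$*, Graph-$k$-Cut is polynomial [15, 30]. For a single submodular function, minimum 4-partitions [16] and 5-partitions [20] can be found in polynomial time, as can minimum 6-partitions in the symmetric case [20]. Chekuri and Ene [5] obtained constant factors when terminals are prescribed.

*When $k$ is part of the input*, Sym-Sub-$k$-MP has a $(2-2/k)$-approximation by greedy splitting [32]. The factor 2 extends to posimodular functions [4] and to matroid constraints on the terminals [2]. It is optimal in the value oracle model [26], and also for graphs under the Small Set Expansion Hypothesis [21]. All of these results concern a single function.

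For different functions, with empty parts allowed, the monotone case has a tight logarithmic approximation [29]. Ene and Vondrák [9] showed that three general non-negative submodular functions admit no finite factor unless $\mathrm P=\mathrm{NP}$. Their problem is trivial for symmetric functions, so our hardness has a different source.

For graphs, deciding whether Sym-MA($\mathcal Z$) has optimum zero is a surjective constraint satisfaction problem; see [3] for a survey and [11] for the Boolean valued case. Chen [6] proved that such a problem is NP-hard when all polymorphisms of its template are essentially unary. We use the standard device behind that result, namely gluing powers of a template. Chen's criterion covers three agents with three unrelated graphs. It does not cover general patterns, where agents of equal type give further polymorphisms.

We know of no earlier approximation results for the $k$-way problem with different symmetric functions.

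### 1.2 Our contributions

We classify all patterns in three settings. When it is NP-hard to decide whether the optimum is zero, no polynomial-time algorithm has a finite approximation factor unless $\mathrm P=\mathrm{NP}$.

**Theorem 1 (fixed $k$).** *If $\mathcal Z$ is a hypertree, then Sym-MA($\mathcal Z$) has a $4(t+1)$-approximation running in time $n^{k+O(1)}$. Otherwise, for every fixed choice of $k_1,\dots,k_t\ge1$, it is NP-hard to decide whether the optimum is zero, even when all $g_\ell$ are graph cut functions.*

**Theorem 2 ($k$ in the input).** *If $\mathcal Z$ is laminar, then Sym-MA($\mathcal Z$) has a polynomial-time $2tk$-approximation. Otherwise, deciding whether the optimum is zero is NP-hard, and W[1]-hard with parameter $k$, even when all $g_\ell$ are graph cut functions.*

The third classification is unconditional and counts only queries. Its upper bounds are deterministic, but may use exponential time. Its lower bounds hold for randomized algorithms.

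**Theorem 3 (value oracle model).** *For every pattern, polynomially many queries suffice for an $O(\sqrt n)$-approximation. Moreover, the following hold for every constant $c$.*

1. *If $\mathcal Z$ is a star, polynomially many queries suffice for a 2-approximation.*
2. *If $\mathcal Z$ is a hypertree but not a star, polynomially many queries suffice for an $O(k^2)$-approximation. Every algorithm making $n^c$ queries has ratio $\Omega(k)$ on instances with arbitrarily large $k$.*
3. *If $\mathcal Z$ is not a hypertree, then for every fixed choice of $k_1,\dots,k_t\ge1$, every algorithm making $n^c$ queries has ratio $\Omega(\sqrt{n/\log n})$.*

In particular, the dependence on $k$ in Theorem 2 is optimal for every laminar pattern that is not a star.

| Pattern | Example $(F_1,\dots,F_t)$ | Polynomial time, fixed $k$ | Polynomial time, any $k$ | Polynomially many queries |
|---|---|---|---|---|
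| laminar star | $(f,\ f+g)$ | $\le2$ | $O(k)$ | $\le2$ |
| laminar, not a star | $(f,g)$ or $(f+g,\ g+h,\ h+f)$ | $O(1)$ | $\Theta(k)$ | $\Theta(k)$ |
| star, not laminar | $(f,g,0)$ | $\le2$ | none | $\le2$ |
| other hypertree | $(g+h,\ h,\ f,\ f+g)$ | $O(1)$ | none | $\Omega(k)$, $O(k^2)$ |
| not a hypertree | $(f,g,h)$ | none | none | $\tilde\Theta(\sqrt n)$ |

*Table 1: Approximation factors. "None" means that no finite factor is possible unless $\mathrm P=\mathrm{NP}$.*

Three unrelated functions do not form a hypertree. Hence Santiago's reduction for monotone functions has no symmetric analogue with any finite loss, unless $\mathrm P=\mathrm{NP}$. For two unrelated graphs we can say more.

**Theorem 4 (two graphs).** *Suppose that every $f_i$ is the cut function of one of two given weighted graphs on $V$. The problem can be solved exactly in time $n^{O(k)}$, and it has a polynomial-time $O(\log n)$-approximation when $k$ is part of the input. Minimum Bisection reduces to it with no loss in the approximation factor.*

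**Conventions.** The minimum of a symmetric submodular function is attained at $\emptyset$. Subtracting this value lowers the cost of all solutions by the same amount, so we assume $g_\ell(\emptyset)=0$. For such a function $g$,
$$g(X\cup Y)\le g(X)+g(Y)\quad\text{and}\quad g(X\cap Y)\le g(X)+g(Y).\tag{1}$$
Also, for any set $R$ and any partition $Q_1,\dots,Q_q$ of $V$,
$$\sum_j g(R\cap Q_j)\le g(R)+\sum_j g(Q_j).\tag{2}$$
To see (2), put $R_j=R\cup Q_1\cup\dots\cup Q_j$ and sum the inequalities $g(R_{j-1})+g(Q_j)\ge g(R_j)+g(R\cap Q_j)$. In particular, splitting a part $R$ into $R\cap X$ and $R\setminus X$ adds at most $2g(X)$ to the cost, as in [32].

We also write $Z_\ell$ for the set of agents whose type is in $Z_\ell$. A *labeling* is a map $\varphi:V\to[k]$, with parts $S_i=\varphi^{-1}(i)$. It is *feasible* if it is onto, and
$$\operatorname{cost}(\varphi)=\sum_\ell\sum_{i\notin Z_\ell}g_\ell(S_i).$$
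The least cost of a feasible labeling is $\mathrm{OPT}$.

## 2 Hardness results

Three configurations cause hardness: a cycle, two crossing sets, and two disjoint sets. We locate them with the following theorem of Duchet, Flament and Slater [7, 10, 27]. A family of non-empty sets is a hypertree if and only if

- every pairwise intersecting subfamily has a common element (the Helly property), and
- its intersection graph has no induced cycle of length at least four.

### 2.1 NP-hardness for patterns that are not hypertrees

Fix such a pattern and any $k_1,\dots,k_t\ge1$.

**Claim 1.** *There are $r\ge3$ sets $Y_j$, indexed by $j\in\mathbb Z_r$, with the following properties. Each is an intersection of sets of the pattern, and $Y_1$ is itself a set of the pattern. Two distinct sets meet exactly when their indices are consecutive, and no agent lies in three of them.*

*Proof.* If the intersection graph of the non-empty $Z_\ell$ has an induced cycle of length at least four, take that cycle. Otherwise the Helly property fails. Take a minimal pairwise intersecting subfamily with empty intersection, say $Z_1,\dots,Z_q$. Then $q\ge3$, and by minimality the three sets $Z_1$, $Z_2$ and $Z_3\cap\dots\cap Z_q$ meet pairwise. ∎

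Let $C_j=Y_j\cap Y_{j+1}$, and choose an agent $c_j\in C_j$. Let $P_j$ be the set of agents that lie in $Y_j$ only, and let $O$ be the set of agents in no $Y_j$. Define $\rho(i)=j$ for $i\in P_j\cup C_j$. Then $\rho(Y_j)\subseteq\{j-1,j\}$.

We build graphs $G_1,\dots,G_m$, whose cut functions will be the $g_\ell$. Adding a *$j$-edge* $uv$ means adding $uv$ to $G_\ell$ for every $Z_\ell$ in the intersection that defines $Y_j$. Such an edge costs nothing exactly when
$$\varphi(u)=\varphi(v)\quad\text{or}\quad\varphi(u),\varphi(v)\in Y_j .$$
Otherwise we call it *violated*.

The *torus* of dimension $d$ has vertex set $\mathbb Z_r^d$. Two points are joined by a $j$-edge if they differ in exactly one coordinate, where they take the values $j-1$ and $j$. A map $\psi$ from the points to $\mathbb Z_r$ is *valid* if the ends of each $j$-edge receive either equal values or the values $j-1$ and $j$.

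**Claim 2.** *Every valid map on a torus is constant or is the projection onto one coordinate.*

*Proof.* An axis-parallel line is a cycle with exactly one $j$-edge for each $j$. Along it, $\psi$ traces a closed walk in the cycle $\mathbb Z_r$ that uses each edge at most once. The walk therefore uses no edge or all edges. In the first case $\psi$ is constant on the line. In the second case the point with running coordinate $j$ has its value in $\{j-1,j\}\cap\{j,j+1\}=\{j\}$, so $\psi$ equals the running coordinate.

Take two parallel lines whose corresponding points are joined by $j$-edges. If $\psi$ is constant on one, it takes at most two values on the other. Since $r\ge3$, it is constant on the other as well. Hence all lines in a given direction are of the same kind. If the lines in some direction are non-constant, $\psi$ is the projection onto that coordinate. Otherwise $\psi$ is constant. ∎

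We reduce from positive 1-in-3 SAT, which is NP-hard [12]. Each clause has three distinct variables, exactly one of which must be true. The construction has four steps.

1. Create base vertices $b_j$ for $j\in\mathbb Z_r$.
2. For each variable $x$, create a two-dimensional torus with points $(p,q)_x$. Identify $(j,j)_x$ with $b_j$.
3. For each clause $(x,y,z)$, create a three-dimensional torus. Identify its points $(p,q,q)$, $(q,p,q)$ and $(q,q,p)$ with $(p,q)_x$, $(p,q)_y$ and $(p,q)_z$ respectively.
4. For each agent $i$ other than the $c_j$, create a vertex $w_i$. If $i\in P_j$, join it to $b_j$ by a $j$-edge. If $i\in C_j$, join it to $b_j$ by a $j$-edge and a $(j+1)$-edge. If $i\in O$, leave it isolated.

**Claim 3.**

*(a) Every satisfying assignment gives a feasible labeling with no violated edge. In it, $(p,q)_x$ has label $c_p$ if $x$ is true, and $c_q$ if $x$ is false.*

*(b) If a feasible labeling $\varphi$ violates no edge, then $\rho\circ\varphi$ is defined and is a projection on every torus. Consequently the formula is satisfiable.*

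*Proof.* (a) On a variable torus use the first projection if the variable is true, and the second otherwise. On a clause torus project onto the position of the true variable. These maps agree on identified points. Replace each value $j$ by $c_j$, and give $w_i$ the label $i$. Every agent is used. No edge is violated, since $c_{j-1},c_j\in Y_j$ and $b_j$ has label $c_j$.

(b) The union of the graphs has $|O|$ isolated vertices and one further component, which we call the main component. Each agent in $O$ owns a non-empty union of components. So the remaining agents, of which there are at least three, share a single component, and it must be the main one. Therefore $\psi=\rho\circ\varphi$ is defined on the main component and is valid on each torus.

Suppose $\psi$ is constant, with value $j$, on one torus. All tori share their diagonal, and a projection is not constant on the diagonal. By Claim 2, $\psi=j$ on every torus. So all points of the tori have labels in $P_j\cup C_j$. These agents lie in $Y_j$, possibly in $Y_{j+1}$, and in no other set of the cycle.

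Consider a vertex $w_i$ in the main component. If it has a $j$-edge, its label is in $Y_j$. If it has a $j'$-edge with $j'\notin\{j,j+1\}$, it has the label of its base vertex, which is again in $Y_j$. Only the $w_i$ with $i\in P_{j+1}$ fall under neither case. Thus at most $|P_{j+1}|$ vertices of the main component have labels outside $Y_j$. But $P_{j+1}\cup C_{j+1}$ is disjoint from $Y_j$ and has more than $|P_{j+1}|$ agents. This contradicts feasibility.

So $\psi$ is a projection on every torus. Call $x$ true if $\psi$ is the first projection on its torus. By step 3, the variable onto whose position a clause torus is projected is true, and the other two variables of that clause are false. ∎

*Proof of Theorem 1 (hardness).* The construction has polynomial size. By Claim 3, its optimum is zero exactly when the formula is satisfiable. ∎

### 2.2 NP-hardness and W[1]-hardness for patterns that are not laminar

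*Proof of Theorem 2 (hardness).* After renumbering, the sets $Z_1\setminus Z_2$, $Z_2\setminus Z_1$ and $Z_1\cap Z_2$ are all non-empty. Set $g_\ell=0$ for $\ell>2$.

We reduce from deciding whether a bipartite graph contains $K_{q,q}$. This is NP-hard [12, 17] and W[1]-hard with parameter $q$ [19]. We may assume that both sides have at least $q$ vertices. Replace every vertex by $t$ copies, and let $L,R$ be the sides of the resulting graph $H$.

Use $qt$ agents with types in $Z_2\setminus Z_1$, who pay $g_1$ only. Use $qt$ agents with types in $Z_1\setminus Z_2$, who pay $g_2$ only. Distribute them so that each of these types occurs. Use one agent of each of the $o\le t-2$ remaining types.

The ground set consists of $L\cup R$, an element $e_{uv}$ for each non-adjacent pair $u\in L$, $v\in R$, and $o$ dummy elements. Let $X_u$ consist of $u$ and all elements $e_{uv}$, and let $X'_v$ consist of $v$ and all elements $e_{uv}$. Then $X_u\cap X'_v=\emptyset$ exactly when $uv$ is an edge of $H$. Let $G_1$ be a graph whose components are the sets $X_u$, the set $R$, and the single dummies. Let $G_2$ have as components the sets $X'_v$, the set $L$, and the single dummies.

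Suppose the original graph contains $K_{q,q}$, so that $H$ contains $K_{qt,qt}$. Give the corresponding sets $X_u$ and $X'_v$ to the agents of the first and second group. Give each remaining agent a dummy, and give all leftover elements to an agent in $Z_1\cap Z_2$. The cost is zero.

Conversely, in a solution of cost zero each agent of the first group owns a component of $G_1$. Hence at least $qt-o-1>(q-1)t$ of these agents own a set $X_u$. Likewise, more than $(q-1)t$ agents of the second group own a set $X'_v$. These sets are disjoint, so they give a biclique of $H$. It contains copies of at least $q$ original vertices on each side.

Since $k=2qt+o$, this is also a parameterized reduction. ∎

### 2.3 A $\sqrt{n/\log n}$-factor oracle hardness for patterns that are not hypertrees

Both oracle bounds use indistinguishable instances, as in [14, 26, 28]. Suppose a fixed instance has optimum at least $\alpha_1$, and a random instance with the same ground set and agents always has optimum at most $\alpha_2$. Suppose also that each fixed query distinguishes them with probability at most $\delta$.

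Run an algorithm that makes $n^c$ queries, and evaluate its output with $km$ more. With probability at least $1-(n^c+km)\delta$, its runs on the two instances coincide. Its output then costs at least $\alpha_1$ in both. We may take $c$ to be a positive integer, so $\delta=O(n^{-c-1})$ forces a ratio of at least $\alpha_1/\alpha_2$.

*Proof of Theorem 3, part 3.* Take the construction of Section 2.1 with $N$ variables and no clauses, so that $n=\Theta(N)$. Give every edge weight $N$. Let $W$ be the union of the $N$ pairs $\{(1,2)_x,(2,1)_x\}$. Let $R$ contain one uniformly random element of each pair, chosen independently.

For $S\subseteq W$ put $D(S)=|S\cap R|-|S\setminus R|$. Let $\Delta<N$ be a positive integer with $N+\Delta$ even, and define
$$
\gamma_1(S)=\min\{|S|,\,2N-|S|\},\qquad
\gamma_2(S)=\min\{\gamma_1(S),\ N+\Delta-|D(S)|\}.
$$
These are twice the two functions of Svitkina and Fleischer [28] used in [26]. They are symmetric and submodular [28]. By Claim 1, $Y_1=Z_\ell$ for some $\ell$. The two instances are obtained by adding $\gamma_1(S\cap W)$ or $\gamma_2(S\cap W)$ to $g_\ell(S)$.

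Consider a feasible labeling of the first instance. If it violates an edge, it costs at least $N$. Otherwise, by Claim 3(b), the agents in $P_2\cup C_2$ together own exactly one element of each pair. None of them lies in $Y_1$, so by (1) they pay at least $N$ in total.

In the second instance, Claim 3(a) gives a solution with no violated edge in which $c_2$ owns $R$ and $c_1$ owns $W\setminus R$. Since $c_1\in Y_1$, its cost is $\gamma_2(R)=\Delta$.

The two functions differ at $S$ only if $|D(S)|>\Delta$. By Hoeffding's inequality this has probability at most $2e^{-\Delta^2/(2N)}$. Some $\Delta=\Theta(\sqrt{cN\log N})$ makes this $O(n^{-c-1})$, and the gap is then $N/\Delta=\Omega(\sqrt{n/\log n})$. ∎

### 2.4 An $\Omega(k)$-factor oracle hardness for hypertrees that are not stars

*Proof of Theorem 3, part 2 (lower bound).* By the Helly property there are two disjoint non-empty sets, say $Z_1$ and $Z_2$. Set $g_\ell=0$ for $\ell>2$. For a large integer $K$, use $K$ agents in $Z_1$, $K$ agents in $Z_2$, and one agent of each of the $o$ remaining types. Thus $k=2K+o$.

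The ground set consists of a set $I$ of $N=4K^4$ items, a set $Q$ of size $K$ with a distinguished element $z$, and $o$ dummies. For a uniformly random $K$-subset $R\subseteq I$ and $\beta=2c+1$, define on subsets of $I$, as in [28],
$$h_1(S)=\min\{|S|,K\},\qquad h_2(S)=\min\{|S|,\ K,\ \beta+|S\setminus R|\}.$$
Both are matroid rank functions. For $h\in\{h_1,h_2\}$ let
$$
g_1(S)=\begin{cases}h(S\cap I)&\text{if } z\notin S,\\ h(I\setminus S)&\text{if } z\in S,\end{cases}
\qquad
g_2(S)=\begin{cases}K&\text{if }\emptyset\ne S\cap Q\ne Q,\\0&\text{otherwise.}\end{cases}
$$
The function $g_2$ is the cut function of a hyperedge. The function $g_1$ is symmetric. Its submodular inequality follows from that of $h$ when the two sets agree on $z$, and from monotonicity of $h$ when they do not.

Let $h=h_2$. Give the elements of $R$ to the agents in $Z_1$, the elements of $Q$ to the agents in $Z_2$, and the dummies to the others, one element each. Give $I\setminus R$ to the owner of $z$. The cost is $h_2(R)=\beta$.

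Let $h=h_1$. We show that every solution costs at least $K-o$. We may assume that each agent outside $Z_2$ owns all or none of $Q$, since otherwise it pays $K$.

- If the owner of $z$ is outside $Z_2$, it owns $Q$. Then at least $K-o$ agents in $Z_2$ own an item, and each of them pays at least 1.
- If the owner of $z$ is in $Z_2$, no agent in $Z_1$ meets $Q$. Then at least $K-o$ agents in $Z_1$ own an item, so the owner of $z$ pays at least $K-o$.

Finally, $h_1(S)\ne h_2(S)$ requires $|S|<2K$ and $|S\cap R|>\beta$. For fixed $S$ this has probability at most
$$\binom{2K}{\beta+1}\Big(\frac KN\Big)^{\beta+1}\le N^{-(\beta+1)/2}=O(n^{-c-1}).$$
The gap is $(K-o)/\beta=\Omega(k)$. ∎

## 3 From the structure of a pattern to approximations

### 3.1 A constant-factor approximation for hypertrees

Choose one leader of each type, and join the leaders according to the tree on the types. Attach every other agent to its leader. This gives a tree $T$ on the agents, of diameter at most $t+1$, in which every non-empty $Z_\ell$ is connected.

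Root $T$, and write $i\preceq j$ if $i$ is $j$ or a descendant of $j$. For each non-root agent $p$, let $e_p$ be the edge to its parent and let
$$U_p(\varphi)=\{v:\varphi(v)\preceq p\}.$$
These sets satisfy $U_p\subseteq U_{p'}$ when $p\preceq p'$, and $U_p\cap U_{p'}=\emptyset$ when $p,p'$ are incomparable. Conversely, any family with these two properties comes from a labeling: give $v$ the lowest $p$ with $v\in U_p$, or the root if there is none.

Define
$$h_p=\sum_{\ell:\ e_p\not\subseteq Z_\ell}g_\ell,\qquad \Phi(\varphi)=\sum_p h_p\big(U_p(\varphi)\big).$$

**Claim 4.** *Every labeling satisfies $\operatorname{cost}(\varphi)\le2\Phi(\varphi)$ and $\Phi(\varphi)\le(t+1)\operatorname{cost}(\varphi)$.*

*Proof.* Fix $\ell$. The set $V\setminus S_i$ is a union with one term, either $U_p$ or its complement, for each edge $e_p$ at $i$. By symmetry and (1),
$$g_\ell(S_i)\le\sum_{e_p\ni i}g_\ell(U_p).$$
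If $i\notin Z_\ell$, none of these edges is contained in $Z_\ell$. Each edge has two ends, so summing over $i\notin Z_\ell$ and over $\ell$ gives the first inequality.

For the second, pick an agent $z\in Z_\ell$, or any agent $z$ if $Z_\ell$ is empty. Suppose $e_p\not\subseteq Z_\ell$, and let $B_p$ be the component of $T-e_p$ that avoids $z$. Since $Z_\ell$ is empty or connected, $B_p\cap Z_\ell=\emptyset$. By symmetry and (1), $g_\ell(U_p)\le\sum_{i\in B_p}g_\ell(S_i)$. An agent $i$ lies in $B_p$ only when $e_p$ is on the path from $i$ to $z$, which has at most $t+1$ edges. Summing proves the claim. ∎

The next step uses the Lovász extension and threshold rounding, following [5].

**Claim 5.** *Suppose the labels of some elements are prescribed. Among all labelings that respect them, whether onto or not, $\Phi$ can be minimized within a factor of 2 in polynomial time.*

*Proof.* For $y\in[0,1]^V$ let $\hat h(y)=\int_0^1h(\{v:y(v)>\theta\})\,d\theta$. Take variables $x_i\in[0,1]^V$ with $\sum_i x_i=\mathbf 1$, and require $x_i(v)=1$ when $v$ has prescribed label $i$. Put $y_p=\sum_{i\preceq p}x_i$, and minimize $\sum_p\hat h_p(y_p)$. This is a convex relaxation, and the ellipsoid method solves it in polynomial time [13].

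Choose $\theta$ uniformly from $[1/2,1)$ and let $U_p=\{v:y_p(v)>\theta\}$. If $p\preceq p'$, then $y_p\le y_{p'}$. If $p,p'$ are incomparable, then $y_p+y_{p'}\le\mathbf 1$. So the sets $U_p$ define a labeling, and it respects the prescribed labels. Also $\mathbb E\,h_p(U_p)\le2\hat h_p(y_p)$. There are only $O(nk)$ distinct outcomes, and we return the best. ∎

*Proof of Theorem 1 (algorithm).* Try every injective map $\tau:[k]\to V$. For each, prescribe label $i$ at $\tau(i)$ and apply Claim 5. Every resulting labeling is feasible. Some $\tau$ agrees with an optimal labeling $\varphi^*$, and by Claim 4 its result costs at most $4\Phi(\varphi^*)\le4(t+1)\mathrm{OPT}$. ∎

To make the number of queries polynomial for all $k$, we prescribe only two labels at a time. The solutions are then combined in the spirit of the Baker–Pixley theorem [1].

*Proof of Theorem 3, part 2 (upper bound).* Apply Claim 5 to every way of giving two distinct labels to two distinct elements, and record the value of $\Phi$ for each result. No further queries are needed.

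For an injective $\tau:[k]\to V$, let $\varphi_{ij}=\varphi_{ji}$ be the recorded labeling that gives $\tau(i)$ label $i$ and $\tau(j)$ label $j$. By exhaustive search, choose $\tau$ minimizing $\sum_i\sum_{j\ne i}\Phi(\varphi_{ij})$. Comparison with an optimal labeling shows that this sum is at most $2(t+1)k^2\,\mathrm{OPT}$. Set
$$U_p=\bigcup_{i\preceq p}\ \bigcap_{j\ne i}U_p(\varphi_{ij}).$$
If $p\preceq p'$, then $U_p\subseteq U_{p'}$. If $p,p'$ are incomparable, an element of both sets would lie in $U_p(\varphi_{ij})\cap U_{p'}(\varphi_{ij})$ for some $i\preceq p$ and $j\preceq p'$. That intersection is empty. So the sets $U_p$ define a labeling $\varphi$.

By construction, $\tau(j)\in U_p$ exactly when $j\preceq p$. Hence $\varphi(\tau(j))=j$, and $\varphi$ is feasible. By (1), $\Phi(\varphi)\le\sum_i\sum_{j\ne i}\Phi(\varphi_{ij})$. Claim 4 now gives $\operatorname{cost}(\varphi)\le4(t+1)k^2\,\mathrm{OPT}$. ∎

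### 3.2 A polynomial-time $O(k)$-approximation for laminar patterns

For laminar patterns, dynamic programming replaces the search over $\tau$.

Let $\mathcal L$ consist of the non-empty $Z_\ell$, the set of agents of each type, and the set of all agents. This family is laminar, and each agent lies in at most $t$ of its members. If $A\in\mathcal L$ is a single type, its *branches* are its individual agents. Otherwise its branches are its maximal proper subsets in $\mathcal L$. In both cases the branches partition $A$. Put
$$h_A=\sum_{\ell:\ A\not\subseteq Z_\ell}g_\ell .$$

Fix $B\ge0$. Write $u\approx_A v$ if no set $X$ with $h_A(X)\le B$ contains exactly one of $u,v$. This is an equivalence relation, computable by submodular minimization. If $A'\subseteq A$, then $h_{A'}\le h_A$, so $\approx_{A'}$ refines $\approx_A$.

A map $\tau$ from a set of agents to $V$ is *$B$-separated* if $\tau(i)\not\approx_A\tau(j)$ whenever $i$ and $j$ lie in different branches of some $A\in\mathcal L$.

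**Claim 6.** *For $B=\mathrm{OPT}$ there is a $B$-separated map defined on all agents.*

*Proof.* Take an optimal solution and choose $\tau(i)\in S_i$. Let $C$ be a branch of $A$, and let $X=\bigcup_{i\in C}S_i$. Every $Z_\ell$ with $A\not\subseteq Z_\ell$ is disjoint from $C$ or contained in $C$. Accordingly, $X$ or $V\setminus X$ is a union of parts of agents outside $Z_\ell$. In both cases $g_\ell(X)\le\sum_{i\notin Z_\ell}g_\ell(S_i)$. Thus $h_A(X)\le\mathrm{OPT}$, and $X$ separates $\tau(C)$ from $\tau(A\setminus C)$. ∎

**Claim 7.** *If a $B$-separated map on all agents exists, one can be found in polynomial time.*

*Proof.* Agents of one type are interchangeable, so we describe a set of agents by its vector of type counts. For $A\in\mathcal L$ and a union $Y$ of $\approx_A$-classes, let $\Gamma(A,Y)$ contain the count vectors of those subsets of $A$ that have a $B$-separated map into $Y$. It has at most $(n+1)^t$ elements.

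Two agents of $A$ placed in different $\approx_A$-classes always satisfy the separation condition, because the relations for subsets of $A$ are finer. Hence $\Gamma(A,Y)$ is the Minkowski sum of the sets $\Gamma(A,K)$ over the classes $K\subseteq Y$, restricted to vectors bounded by $(k_1,\dots,k_t)$.

The agents of $A$ placed in a single class $K$ must lie in one branch. If $A$ is a single type, $\Gamma(A,K)$ therefore allows zero or one agent. Otherwise $\Gamma(A,K)=\bigcup_C\Gamma(C,K)$, where $C$ ranges over the branches of $A$. This is well defined, since $K$ is a union of $\approx_C$-classes.

These recurrences compute $\Gamma([k],V)$, with witnesses, in time $n^{O(t)}$. ∎

**Claim 8.** *From a $B$-separated map $\tau$ on all agents, one can construct in polynomial time a feasible solution of cost at most $2tkB$.*

*Proof.* For each $A\in\mathcal L$, start from the partition $\{V\}$. While some part contains two points of $\tau(A)$ that are not $\approx_A$-equivalent, split that part along a set $X$ that separates them and has $h_A(X)\le B$. There are fewer than $|A|$ splits, and by (2) each adds at most $2B$ to the total $h_A$-value.

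At the end, each part contains points of $\tau(A)$ from exactly one branch. Merge the parts belonging to each branch $C$. This gives a partition $(Q_{A,C})_C$ of $V$ with
$$\tau(C)\subseteq Q_{A,C}\quad\text{and}\quad\sum_Ch_A(Q_{A,C})\le2|A|B.$$

Now distribute $V$ from the top of $\mathcal L$ downwards. The set of all agents receives $V$. If $A$ receives $R$, it passes $R\cap Q_{A,C}$ to its branch $C$. Agent $i$ ends up with a set $S_i$ containing $\tau(i)$, so the solution is feasible.

Fix $\ell$, and consider performing only the divisions at members $A\not\subseteq Z_\ell$. These members are closed under taking supersets in $\mathcal L$. The resulting partition has every $S_i$ with $i\notin Z_\ell$ among its parts. Applying (2) to each division gives
$$\sum_{i\notin Z_\ell}g_\ell(S_i)\le\sum_{A\not\subseteq Z_\ell}\sum_Cg_\ell(Q_{A,C}).$$
Summing over $\ell$ bounds the cost by $\sum_A2|A|B\le2tkB$. ∎

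*Proof of Theorem 2 (algorithm).* The relations $\approx_A$ change only when $B$ is the minimum $h_A$-value of a set separating two given elements. Among these $O(tn^2)$ values and zero, take the least $B$ for which Claim 7 finds a map. Claim 6 gives $B\le\mathrm{OPT}$, and Claim 8 completes the proof. ∎

### 3.3 Query bounds for stars and for arbitrary patterns

A non-empty proper subset $X$ of $V$ is *extreme* for $f$ if all its non-empty proper subsets have larger value. Every non-empty proper subset of $V$ contains an extreme set of no larger value. A symmetric submodular function has $O(n)$ extreme sets, and they can be listed with $O(n^3)$ queries [22].

*Proof of Theorem 3, part 1.* List the extreme sets of each $F_a$. By exhaustive search, in time $n^{O(k)}$, choose pairwise disjoint sets $X_1,\dots,X_k$ of least total cost, with $X_i$ extreme for the function of agent $i$. Shrinking the parts of an optimal solution shows that this cost is at most $\mathrm{OPT}$.

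Let $a$ be a type in every non-empty $Z_\ell$. Then $F_a\le F_b$ for all types $b$. Give $V\setminus\bigcup_iX_i$ to an agent of type $a$. By symmetry and (1), this adds at most $\sum_iF_a(X_i)\le\mathrm{OPT}$. ∎

If some $Z_\ell$ is empty, the factor 2 is optimal by [26]. If none is empty, then $F_a=0$ and this algorithm is exact.

For arbitrary patterns we first pass from agents to types. Fix an order on $V$ and define *prices*
$$p_a(v)=\min\{F_a(X):v\text{ is the first element of }X\}.$$
They are computable by submodular minimization. A *type partition* is a partition $U=(U_1,\dots,U_t)$ of $V$ with $|U_a|\ge k_a$ for all $a$. Let $\pi(U)$ be the sum, over all $a$, of the $k_a$ smallest prices $p_a$ in $U_a$. Put
$$F(U)=\sum_aF_a(U_a),\qquad\Psi(U)=F(U)+\pi(U).$$

**Claim 9.** *We have $\min\Psi\le2\,\mathrm{OPT}$. Any type partition $U$ can be turned in polynomial time into a feasible solution of cost at most $2\Psi(U)$.*

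*Proof.* Group an optimal solution by types. Then $F(U)\le\mathrm{OPT}$ by (1). The first element of each part has price at most the cost of that part, so $\pi(U)\le\mathrm{OPT}$.

Conversely, let $v_1,\dots,v_{k_a}$ be the $k_a$ cheapest elements of $U_a$, listed in the order of $V$. Start with the single part $U_a$. For $j=2,\dots,k_a$, split the part containing $v_j$ along a set attaining $p_a(v_j)$. This set avoids $v_1,\dots,v_{j-1}$, so afterwards each part contains exactly one of $v_1,\dots,v_j$. By (2), the $k_a$ resulting parts cost at most $F_a(U_a)+2\sum_jp_a(v_j)$. ∎

Ellipsoidal arguments underlie the $\tilde O(\sqrt n)$ bounds for monotone functions [14]. Here we apply one to the family of remaining candidate solutions.

*Proof of Theorem 3 (the $O(\sqrt n)$ bound).* By Claim 9 it suffices to approximate $\min\Psi$. Compute all prices. For each type $a$ and each ordered pair $u\ne v$, compute a set $X^a_{uv}$ of least $F_a$-value that contains $u$ but not $v$.

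Let $\mu(U)$ be the maximum of $\pi(U)$ and all values $F_a(X^a_{uv})$ with $u\in U_a$ and $v\notin U_a$. Evaluating $\mu$ needs no further queries. Since $U_a=\bigcup_{u\in U_a}\bigcap_{v\notin U_a}X^a_{uv}$, we have
$$\mu(U)\le\Psi(U)\quad\text{and}\quad F(U)\le tn^2\mu(U).$$
Let $B_0=\min\mu$. If $B_0=0$, its minimizer has $\Psi=0$. Otherwise run the following procedure for $B=B_0,2B_0,4B_0,\dots$ until it produces an output.

Let $d=tn$, and let $z_U\in\{0,1\}^d$ be the concatenation of the indicator vectors of the $U_a$. Start with $\mathcal K=\{U:\mu(U)\le B\}$, and repeat these steps while $\mathcal K\ne\emptyset$.

1. Let $M$ be the average of $z_Yz_Y^{\mathsf T}$ over $Y\in\mathcal K$, and let $M^+$ be its pseudoinverse. The average of $z_Y^{\mathsf T}M^+z_Y$ equals the rank of $M$. So we can pick $U\in\mathcal K$ with $z_U^{\mathsf T}M^+z_U\le d$.
2. If $F(U)\le2\sqrt d\,B$, output $U$.
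3. Otherwise, for each $a$, let $x_a$ be the vector of marginal values of $F_a$ in an order that lists $U_a$ first. Let $x$ be the concatenation of the $x_a$. Delete from $\mathcal K$ every $Y$ with $|x\cdot z_Y|>B$.

In step 3 we have $x_a(U_a)=F_a(U_a)$, $x_a(V)=0$, and $x_a(X)\le F_a(X)$ for all $X$ [8]. Symmetry then gives $|x_a(X)|\le F_a(X)$. Hence $|x\cdot z_Y|\le F(Y)\le tn^2B$ for all $Y\in\mathcal K$.

The vector $z_U$ lies in the range of $M$. By the Cauchy–Schwarz inequality,
$$x^{\mathsf T}Mx\ge(x\cdot z_U)^2/d>4B^2 .$$
The left side is the average of $(x\cdot z_Y)^2$ over $\mathcal K$. So at least a fraction $3/(t^2n^4)$ of $\mathcal K$ is deleted. Since $|\mathcal K|\le t^n$, the number of rounds, and hence of queries, is polynomial.

If $B\ge\min\Psi$, a minimizer of $\Psi$ starts in $\mathcal K$ and is never deleted, so there is an output. We therefore stop after $O(\log n)$ doublings, with $B\le2\min\Psi$. The output satisfies $\Psi(U)\le(2\sqrt{tn}+1)B$. ∎

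### 3.4 The special case of two graphs

Let the two types have graphs $G_1$ and $G_2$, and let $H=G_1+G_2$. We write $\delta_G$ for the cut function of $G$. We assume $k_1,k_2\ge1$, since otherwise the problem is Graph-$k$-Cut.

*Proof of Theorem 4.*

**Exact algorithm.** Let $w$ be the minimum weight of a $k$-cut of $H$, computable in time $n^{O(k)}$ [30]. Any assignment of its parts to the agents costs at most $2w$, so we are done if $w=0$. Assume $w>0$. The union $U$ of the type 1 parts of an optimal solution satisfies $\delta_H(U)\le\mathrm{OPT}\le2w$.

We count the sets $U$ with $\delta_H(U)\le2w$ by the random contraction argument of [18]. Assume $n>4k$, as otherwise there are at most $2^{4k}$ sets. Consider a contraction of $H$ with $n'>4k$ vertices. Isolating its $k-1$ vertices of least degree gives a $k$-cut, so its total edge weight is at least $n'w/(2k)$. An edge chosen with probability proportional to its weight thus crosses $U$ with probability at most $4k/n'$.

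Consequently $U$ survives contraction down to $4k$ vertices with probability at least $\binom n{4k}^{-1}$. There are therefore at most $2^{4k}\binom n{4k}$ such sets. They can be listed with polynomial delay [31].

For a given $U$, the type 1 agents pay $\delta_{G_1}(U)$ plus twice the weight of the edges of $G_1[U]$ between their parts. Their best partition is a minimum $k_1$-cut of $G_1[U]$. Similarly, the best partition for type 2 is a minimum $k_2$-cut of $G_2[V\setminus U]$. We solve both problems for every listed $U$ with $k_1\le|U|\le n-k_2$, and return the best result.

**Approximation.** Here $\Psi(U,V\setminus U)=\delta_H(U)+\pi(U,V\setminus U)$. For a weighted tree $T$ with leaf set $V$, let $\delta_T(U)$ be the least weight of a set of edges separating $U$ from the other leaves. Räcke [24] constructs in polynomial time a distribution on polynomially many such trees with
$$\delta_H(U)\le\delta_T(U)\quad\text{and}\quad\mathbb E\,\delta_T(U)\le O(\log n)\,\delta_H(U)$$
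for all $U$.

On each tree we minimize $\delta_T+\pi$ exactly by dynamic programming. Every node is put on side 1 or side 2, and an edge is paid for when its ends are on different sides. A leaf $v$ on side $a$ may be selected at price $p_a(v)$, and exactly $k_a$ leaves must be selected on side $a$. The state at a node records its side and the two numbers of selected leaves below it. The best result over all trees minimizes $\Psi$ within $O(\log n)$, and Claim 9 applies.

**Hardness.** Let $J$ be a weighted graph on $N$ vertices, and let $1\le s<N$. We encode the problem of minimizing $\delta_J(U)$ subject to $|U|=s$.

Replace each vertex of $J$ by an $(N+1)\times(N+1)$ array. Let $W$ exceed the total weight of $J$. In $G_1$, connect each row by edges of weight $W$, and copy $J$ onto the top left entries of the arrays. In $G_2$, connect each column by edges of weight $W$. Put $k_1=sN$ and $k_2=(N-s)N$.

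Given $U$ of size $s$, consider the arrays in $U$. Give each row other than the first to a different type 1 agent, and give all the first rows to one of these agents. Distribute the columns of the other arrays among the type 2 agents in the same way. The cost is $\delta_J(U)$.

Conversely, take a solution of cost less than $W$. Its type 1 parts are unions of rows, and its type 2 parts are unions of columns. Within an array every row meets every column, so each array belongs wholly to one type. Since $(s-1)(N+1)<sN$, type 1 owns at least $s$ arrays. Likewise type 2 owns at least $N-s$.

The type 1 arrays thus form a set $U$ of size exactly $s$, and by (1) the solution costs at least $\delta_J(U)$. For a solution of cost at least $W$, any set of size $s$ has a smaller cut. So the reduction preserves the approximation factor, and $s=N/2$ gives Minimum Bisection. ∎

Trying every $s$ gives the same factor for Uniform Sparsest Cut. By the recent preprint [23], the problem with two graphs and $k$ in the input then has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$.

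## 4 Conclusion and open problems

For symmetric costs, the effect of non-emptiness can be read from the exemption sets of the pattern. Two disjoint sets force a loss linear in $k$ in the value oracle model. Two crossing sets make every finite factor NP-hard when $k$ is part of the input. A cycle makes every finite factor NP-hard even for fixed $k$. Our algorithms show that these three configurations account for all the boundaries in Theorems 1–3.

Some quantitative questions remain. For laminar stars, that is, patterns whose sets form a chain, we obtain factor 2 with polynomially many queries but only $O(k)$ in polynomial time. We do not know whether every such pattern has a constant-factor polynomial-time algorithm. For hypertrees that are neither stars nor laminar, the best oracle ratio lies between $\Omega(k)$ and $O(k^2)$. It would also be interesting to classify patterns for non-symmetric functions, and for families other than $\mathcal F=\{V\}$.

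## References

[1] K. Baker and A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 1975.

[2] K. Bérczi, K. Chandrasekaran, T. Király and D. Szabo. Approximating submodular matroid-constrained partitioning. arXiv:2506.19507.

[3] M. Bodirsky, J. Kára and B. Martin. The complexity of surjective homomorphism problems: a survey. *Discrete Appl. Math.*, 2012.

[4] K. Chandrasekaran and W. Wang. Approximating submodular $k$-partition via principal partition sequence. arXiv:2305.01069.

[5] C. Chekuri and A. Ene. Approximation algorithms for submodular multiway partition. FOCS 2011.

[6] H. Chen. An algebraic hardness criterion for surjective constraint satisfaction. *Algebra Universalis*, 2014.

[7] P. Duchet. Propriété de Helly et problèmes de représentation. *Colloques Internationaux CNRS* 260, 1978.

[8] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

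[9] A. Ene and J. Vondrák. Hardness of submodular cost allocation: lattice matching and a simplex coloring conjecture. APPROX 2014.

[10] C. Flament. Hypergraphes arborés. *Discrete Math.*, 1978.

[11] P. Fulla, H. Uppman and S. Živný. The complexity of Boolean surjective general-valued CSPs. *ACM Trans. Comput. Theory*, 2018.

[12] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[13] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] M. Goemans, N. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. SODA 2009.

[15] O. Goldschmidt and D. Hochbaum. A polynomial algorithm for the $k$-cut problem for fixed $k$. *Math. Oper. Res.*, 1994.

[16] T. Hirayama, Y. Liu, K. Makino, K. Shi and C. Xu. A polynomial time algorithm for finding a minimum 4-partition of a submodular function. SODA 2023.

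[17] D. Johnson. The NP-completeness column: an ongoing guide. *J. Algorithms*, 1987.

[18] D. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM*, 1996.

[19] B. Lin. The parameterized complexity of the $k$-biclique problem. *J. ACM*, 2018.

[20] Y. Liu, K. Shi and C. Xu. A polynomial time algorithm for finding a minimum 5-partition of a submodular function. arXiv:2611.21187.

[21] P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

[22] H. Nagamochi. Minimum degree orderings. *Algorithmica*, 2010.

[23] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[24] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.

[25] R. Santiago and F. B. Shepherd. Multi-agent submodular optimization. arXiv:1803.03767.

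[26] R. Santiago. New approximations and hardness results for submodular partitioning problems. arXiv:2006.14312. (The $k$-way class builds on the multi-agent framework of [25].)

[27] P. Slater. A characterization of SOFT hypergraphs. *Canad. Math. Bull.*, 1978.

[28] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.

[29] Z. Svitkina and É. Tardos. Facility location with hierarchical facility costs. *ACM Trans. Algorithms*, 2010.

[30] M. Thorup. Minimum $k$-way cuts via deterministic greedy tree packing. STOC 2008.

[31] V. Vazirani and M. Yannakakis. Suboptimal cuts: their enumeration, weight and number. ICALP 1992.

[32] L. Zhao, H. Nagamochi and T. Ibaraki. Greedy splitting algorithms for approximating multiway partition problems. *Math. Program.*, 2005.
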